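# Limits of preconditioned metrics on product manifolds under partial Hessian information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact block diagonal preconditioning builds a metric on a product of $K$ manifolds from the diagonal blocks of the Hessian. We study how much the off-diagonal blocks can add at a minimizer. A construction may be adaptive and randomized. It leaves at least $u$ off-diagonal blocks unread and returns a metric with at most $s$ nonzero off-diagonal blocks. Its loss is the expected ratio of its condition number to that of the best block diagonal metric, in the worst case over all factor dimensions and all positive-definite Hessians.

For $s=0$ and every $u\ge1$, the least loss is exactly $K-1$: reading all blocks but one is no better than reading none. When $u\to\infty$, $u=o(K^2)$ and $s\sim\sigma K\sqrt{2u}$, there are three regimes. For $0<\sigma<1/2$, block diagonal preconditioning on merged factors is eventually exactly optimal. For $1/2\le\sigma<1$, the least loss is asymptotic to $2(1-\sigma)K/\sqrt{2u}$. For $\sigma>1$, it eventually equals $\lceil1/(\sigma^2-1)\rceil$, provided that $1/(\sigma^2-1)$ is not an integer. The lower bounds already hold for multi-view canonical correlation analysis.

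**Key words.** Riemannian optimization; preconditioned metric; lower bound; Turán's theorem; canonical correlation analysis

**MSC codes.** 65F08; 65F35; 65K05; 90C60

## 1. Introduction

We study the local conditioning of the problem

$$\min_{x\in\mathcal M}f(x),\qquad \mathcal M=\mathcal M_1\times\cdots\times\mathcal M_K,\quad K\ge2,$$

at a minimizer $x^*$ where the smooth function $f$ has a positive-definite Hessian $H$. The Hessian has $K$ diagonal blocks. Counting a block and its transpose once, it has $P:=K(K-1)/2$ off-diagonal blocks.

**Related works and motivation.** The local rate of Riemannian gradient descent is governed by the condition number of $H$ relative to the metric [1], so the metric can serve as a preconditioner [10, 12]. Gao, Peng and Yuan [7] developed this idea on product manifolds. Their exact block diagonal metric uses only the diagonal blocks of $H$. Their left and right metric approximates these blocks, and their Gauss–Newton metric couples all factors. They point out a trade-off between the amount of second-order information and the cost of a metric, but do not quantify it.

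The closest results concern matrix scaling. Let $\kappa_\star$ be the least condition number under a block diagonal metric. Block-Jacobi scaling attains $\kappa_\star$ for two blocks [4, 6] and is within a factor $K$ of it in general [2, 15]. Jambulapati et al. [8] proved the bound $\kappa_\star^2$ for scalar Jacobi scaling and showed that its order is tight. With access to the whole matrix, optimal scalings can be found by semidefinite or geodesically convex optimization [3, 8, 9, 11].

These works analyze one fixed construction or assume access to the whole matrix. They leave the following question open.

> *How good can a sparse metric be if it is built from only part of the Hessian?*

**Example 1.1.** Let $K=1000$, so that $P=499500$. A construction may read all but $100$ off-diagonal blocks, and its metric may have $s$ nonzero off-diagonal blocks. We ask for the best worst-case multiple of $\kappa_\star$ that it can guarantee.

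- For $s=0$, the answer is $999$. It is attained without reading any off-diagonal block.
- For $s=4500$, the answer is $99$. It is attained by merging the factors into groups of ten, which reads only $4500$ blocks. The other $494900$ available blocks are of no use.
- For $s=19790$, the answer is $1$, whereas merging into equal groups gives only $24$.

The computations are given in Appendix A.

**Contributions.** Let $L_K(u,s)$ be the best such multiple when $u$ blocks are left unread (Definition 2.1). Our main lower bound, Theorem 4.2, applies to all adaptive randomized constructions with unlimited computing power. Its key step shows that one unread block can hide a nearly null direction of $H$ that is spread over many factors.

We match this bound with two constructions. The first is the exact block diagonal metric of [7] on merged factors. The second is based on a Schur complement. Table 1 summarizes the results.

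*Table 1. The least loss. In the last three rows, $K\to\infty$, $u\to\infty$, $u=o(K^2)$ and $s\sim\sigma K\sqrt{2u}$.*

| Regime | $L_K(u,s)$ | Matching metric |
|---|---|---|
| $u=0$ | $1$ | best block diagonal |
| $u\ge1$, $s=0$ | $K-1$ | exact block diagonal |
| $0<\sigma<1/2$ | $\sim K/(2\sigma\sqrt{2u})$ | merged factors, eventually exactly optimal |
| $1/2\le\sigma<1$ | $\sim2(1-\sigma)K/\sqrt{2u}$ | Schur complement (merged factors at $\sigma=1/2$) |
| $\sigma>1$, $1/(\sigma^2-1)\notin\mathbb Z$ | eventually $\lceil1/(\sigma^2-1)\rceil$ | Schur complement |

The second row shows that the worst-case guarantee of the exact block diagonal metric cannot be improved by any block diagonal construction that skips even one block.

All results concern condition numbers at $x^*$, and the worst case ranges over all factor dimensions. The Schur complement metric serves to show that the lower bound is sharp. We do not claim that it is cheap to construct.

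**Organization.** Section 2 defines the model. Section 3 develops the two metrics, and Section 4 proves the lower bound. The bounds are combined in Section 5 and applied to canonical correlation analysis in Section 6. Section 7 concludes.

## 2. Metrics from partial second-order information

In this section, we express the problem in terms of block matrices and define the admissible constructions.

### 2.1. Condition numbers

Choose a basis in each $\mathrm T_{x_k^*}\mathcal M_k$. Write $[K]=\{1,\dots,K\}$ and $A[\xi]=\xi^{\mathsf T}A\xi$.

At a critical point, the quadratic form $H$ of the Riemannian Hessian does not depend on the metric. If $G\succ0$ is the matrix of the metric at $x^*$, the condition number of the Riemannian Hessian is

$$\kappa(H,G)=\frac{\max_{\xi\ne0}H[\xi]/G[\xi]}{\min_{\xi\ne0}H[\xi]/G[\xi]}.$$

Every $G\succ0$ is the value at $x^*$ of some Riemannian metric. The least condition number under a block diagonal metric is

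$$\kappa_\star(H)=\min\{\kappa:\ D\preceq H\preceq\kappa D\ \text{ for some block diagonal }D\succ0\}.\tag{2.1}$$

We use three immediate facts.

- **(F1)** Restricting $H$ and $G$ to a subspace does not increase $\kappa(H,G)$. Hence passing to a principal submatrix does not increase $\kappa_\star$.
- **(F2)** Form a direct sum factor by factor, so that its $k$-th factor collects the $k$-th factors of all summands. Then $\kappa_\star(\bigoplus_iH_i)\le\max_i\kappa_\star(H_i)$.
- **(F3)** A change of basis in each factor preserves $\kappa(H,G)$, $\kappa_\star(H)$ and the set of nonzero blocks.

### 2.2. Rules and their loss

**Definition 2.1 (rule and loss).** Let $0\le u,s\le P$ be integers. A *$(u,s)$-rule* receives the diagonal blocks of $H$. It then reads off-diagonal blocks, possibly adaptively and at random, and always leaves at least $u$ of them unread. It returns a matrix $G\succ0$ with at most $s$ nonzero off-diagonal blocks. Its *loss* is

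$$\sup_{H\succ0}\frac{\mathbb E\,\kappa(H,G)}{\kappa_\star(H)},$$

where the supremum includes all block dimensions. The infimum of the loss over all $(u,s)$-rules is denoted by $L_K(u,s)$.

The blocks of $G$ need not be blocks of $H$, and they may occupy unread positions.

Block diagonal inputs show that $L_K(u,s)\ge1$. Solving (2.1) gives $L_K(0,s)=1$.

For integers $1\le r\le K$ and $c\ge1$, define

$$e(r,c):=\sum_{i=0}^{K-1}\min\{\lfloor i/r\rfloor,c\},\qquad T(r):=e(r,K).$$

Thus $T(r)$ is the number of pairs inside groups when $K$ factors are split into $r$ groups as evenly as possible. Moreover,

$$e(r,c)=r\,\frac{c(c-1)}2+c(K-rc)\qquad\text{if }rc\le K.\tag{2.2}$$

## 3. Developing sparse preconditioned metrics

We now give the two constructions that provide our upper bounds.

### 3.1. Exact block diagonal preconditioning on merged factors

Partition the factors into $t\ge2$ groups. For a block matrix $A$, let $A^\flat$ be obtained by setting the blocks between different groups to zero. Then $H^\flat$ is the exact block diagonal metric of [7] when each group is regarded as one factor. The Cauchy–Schwarz inequality gives

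$$A\preceq tA^\flat\qquad\text{for every }A\succeq0.\tag{3.1}$$

The next lemma is an elementary refinement of the bound in [2], which we need in order to match the lower bound exactly. Put

$$\Phi_t(\kappa):=\kappa\,\frac{(t-1)\kappa+1}{\kappa+t-1}\le(t-1)\kappa .$$

**Lemma 3.1.** If $\kappa\ge\kappa_\star(H)$, then

$$\Bigl(1+\frac{t-1}{\kappa}\Bigr)H\preceq tH^\flat\preceq\bigl(1+(t-1)\kappa\bigr)H.\tag{3.2}$$

Hence $\kappa(H,H^\flat)\le\Phi_t(\kappa)$. In particular, $L_K(u,s)\le t-1$ whenever $2\le t\le K$ and $T(t)\le\min\{s,P-u\}$.

*Proof.* Take a block diagonal $D$ with $D\preceq H\preceq\kappa D$. Applying (3.1) to $H-D$ and to $\kappa D-H$ gives

$$H+(t-1)D\preceq tH^\flat\preceq H+(t-1)\kappa D.$$

Now (3.2) follows from $H/\kappa\preceq D\preceq H$. For an even partition, forming $H^\flat$ reads and keeps $T(t)$ off-diagonal blocks. ∎

### 3.2. Schur complement preconditioning

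The second construction confines the unread blocks to a small set of factors and couples this set to many others. It uses the harmonic extension familiar from domain decomposition [13].

**Proposition 3.2.** Let $j\ge2$, $r\ge1$ and $c$ be integers with $rc\le K$ and $s\ge e(r,c)$. Suppose that $c$ elements can be split into $j$ nonempty parts with at least $u$ pairs between different parts. Then

$$L_K(u,s)\le\bigl(\sqrt{r-1}+\sqrt j+\sqrt2\bigr)^2 .$$

If $r=1$, then $L_K(u,s)\le j-1$.

*Proof.* Partition $[K]$ into sets $C,X_1,\dots,X_{r-1}$ of size $c$ and a remainder $F$. Split $C=C_1\cup\dots\cup C_j$ as in the hypothesis. Put $X=\bigcup_iX_i$ and $N=X\cup F$. Terms indexed by empty sets are omitted below.

The rule reads every block except those between different parts of $C$. Define

$$Y=-H_{NN}^{-1}H_{NC},\qquad Z=H_{CC}+H_{CN}Y,\qquad \eta=\xi_N-Y\xi_C .$$

Then

$$H[\xi]=H_{NN}[\eta]+Z[\xi_C].\tag{3.3}$$

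The rule knows $H_{NN}$, $Y$ and $Z^\flat$, where $\flat$ refers to the parts $C_1,\dots,C_j$. It computes $\kappa_N=\kappa_\star(H_{NN})$ and a block diagonal $D$ with $H_{NN}\preceq D\preceq\kappa_NH_{NN}$.

For the analysis, let $\kappa=\kappa_\star(H)$ and take a block diagonal $D^\star$ with $D^\star\preceq H\preceq\kappa D^\star$. By (F1), $\kappa_N\le\kappa$. Since $Z[\xi_C]=\min_{\xi_N}H[\xi]$, we also have

$$D^\star_{CC}\preceq Z\preceq\kappa D^\star_{CC}.\tag{3.4}$$

*The case $r=1$.* Return

$$G[\xi]=\Bigl(1+\frac{j-1}{\kappa_N}\Bigr)D[\eta]+jZ^\flat[\xi_C].$$

Let $I=[1+(j-1)/\kappa,\ 1+(j-1)\kappa]$. By (3.4) and (3.2), the ratio of the second term to $Z[\xi_C]$ lies in $I$. The ratio of the first term to $H_{NN}[\eta]$ lies in $[1+(j-1)/\kappa_N,\ \kappa_N+j-1]$. This interval is contained in $I$, because $\kappa_N\le\kappa$ and $(j-2)(\kappa-1)\ge0$. Thus (3.3) gives $\kappa(H,G)\le\Phi_j(\kappa)\le(j-1)\kappa$.

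*The general case.* Consider the known quadratic forms

$$Q_1=D_{FF}[\eta_F]+H_{XX}[(Y\xi_C)_X],\qquad Q_2=\sum_iH_{X_iX_i}[\xi_{X_i}],\qquad Q_3=Z^\flat[\xi_C].$$

Each of them is at most $\kappa H[\xi]$. Indeed, $Q_2$ and $Q_3$ are at most $\kappa D^\star[\xi]$. For $Q_1$, put $\hat\xi=(\xi_C,Y\xi_C)$ and add the inequalities

$$D_{FF}[\eta_F]\le D[\eta]\le\kappa H_{NN}[\eta],\qquad H_{XX}[(Y\xi_C)_X]\le\kappa D^\star[\hat\xi]\le\kappa H[\hat\xi]=\kappa Z[\xi_C].$$

Next, $\eta$ is the sum of $\eta_F$, $-(Y\xi_C)_X$ and $\xi_X$, each padded with zeros. The triangle inequality, (3.1) and (3.3) give

$$\sqrt{H[\xi]}\le\sqrt{2Q_1}+\sqrt{(r-1)Q_2}+\sqrt{jQ_3}.$$

Return $G[\xi]=\sqrt2\,Q_1+\sqrt{r-1}\,Q_2+\sqrt j\,Q_3$, and put $w=\sqrt2+\sqrt{r-1}+\sqrt j$. Cauchy–Schwarz yields $H\preceq wG$, while $G\preceq w\kappa H$. Hence $G\succ0$ and $\kappa(H,G)\le w^2\kappa$.

In both cases, the nonzero off-diagonal blocks of $G$ lie inside $C$, inside some $X_i$, or between $C$ and $F$. By (2.2), there are at most $e(r,c)$ of them. ∎

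## 4. Lower bounds for all rules

In this section, we identify two configurations that force a large loss. A run of a rule defines two graphs on $[K]$: the graph $U$ of unread blocks, and the graph $R$ of nonzero off-diagonal blocks of $G$.

**Definition 4.1 (obstruction).** A set $S\subseteq[K]$ is an *obstruction* for $(U,R)$ if at least one of the following holds.

1. $S$ is independent in $R$ and contains an endpoint of an edge of $U$.
2. $S$ is a clique in $U$.

**Theorem 4.2.** Let $2\le t\le K$. If every run of a rule has an obstruction of size $t$, then its loss is at least $t-1$.

We construct a hard random input for each type of obstruction and then combine these inputs.

### 4.1. Hiding a direction in one block

Fix a set $S$ of size $t$, a vertex $b\in S$ and a vertex $a\ne b$. The vertex $a$ may or may not belong to $S$.

Identify $S$ with $\mathbb Z_t$. Let $v_k\in\mathbb R^{t-1}$, $k\in\mathbb Z_t$, be the vertices of a regular simplex, so that

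$$\|v_k\|=1,\qquad\langle v_k,v_l\rangle=-\frac1{t-1}\quad(k\ne l),\qquad\sum_kv_k=0.$$

The random *label* is $y=(y_k)_{k\in S}=\pm(v_{k+i})_{k\in S}$, where the sign and the shift $i\in\mathbb Z_t$ are independent and uniform. All components $y_k$ have the same distribution, and $y$ has the same distribution as $-y$.

Introduce the following variables:

- $\xi_k\in\mathbb R^{t-1}$ in factor $k$, for each $k\in S$;
- $\zeta\in\mathbb R^{t(t-1)}$ in factor $b$;
- $z\in\mathbb R$ in factor $a$.

For $0<\varepsilon\le1$ and $\xi=(\xi_k)_{k\in S}$, define the positive-definite form

$$H_y[\xi,\zeta,z]=\Bigl\|\sum_{k\in S}\xi_k\Bigr\|^2+\varepsilon\bigl(\|\xi-\zeta\|^2+\|\zeta-zy\|^2+\varepsilon^2z^2\bigr).\tag{4.1}$$

Since $\|y\|^2=t$, the only term that depends on the label is $-2\varepsilon z\langle\zeta,y\rangle$. It belongs to the block $\{a,b\}$. Nevertheless, the label determines the nearly null vector

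$$w_y=(y,y,1),\qquad H_y[w_y]=\varepsilon^3,$$

which has a component in every factor of $S$.

**Lemma 4.3.** Define

$$\kappa_\varepsilon:=\varepsilon^{-3}\Biggl(\sqrt{\frac{(1+\varepsilon)t^2}{t-1}+\varepsilon(2t+1)^2}+\sqrt{15t\varepsilon}\Biggr)^2 .$$

1. Every label satisfies $\kappa_\star(H_y)\le\kappa_\varepsilon$.
2. If a fixed $G\succ0$ has no nonzero block between distinct factors of $S$, then $\mathbb E_y\,\kappa(H_y,G)\ge t^2/\varepsilon^3$.

*Proof.* For the first assertion, write $\xi_k=\alpha_ky_k+\xi_k^\perp$ with $\xi_k^\perp\perp y_k$. The Gram matrix of the simplex has largest eigenvalue $t/(t-1)$. Using $\|p+p'\|^2\le(1+\varepsilon)\|p\|^2+(1+1/\varepsilon)\|p'\|^2$, we obtain

$$\Bigl\|\sum_k\xi_k\Bigr\|^2\le\frac{(1+\varepsilon)t}{t-1}\sum_k\alpha_k^2+\Bigl(1+\frac1\varepsilon\Bigr)t\sum_k\|\xi_k^\perp\|^2.\tag{4.2}$$

Let $p=(\xi,\zeta,z)$. The expression in parentheses in (4.1) is at most

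$$2\|\xi\|^2+4\|\zeta\|^2+(2t+1)z^2\le(2t+1)\|p\|^2 .$$

Define $D[p]$ as the right-hand side of (4.2) plus $\varepsilon(2t+1)\|p\|^2$. Then $D$ is block diagonal and $H_y\preceq D$. Moreover,

$$\|D\|\le\frac{5t}{\varepsilon},\qquad D[w_y]=\frac{(1+\varepsilon)t^2}{t-1}+\varepsilon(2t+1)^2 .$$

By (4.1), we have $z^2\le H_y[p]/\varepsilon^3$ and

$$\|p-zw_y\|^2\le2\|\xi-\zeta\|^2+3\|\zeta-zy\|^2\le3H_y[p]/\varepsilon .$$

Therefore

$$\sqrt{D[p]}\le|z|\sqrt{D[w_y]}+\sqrt{\|D\|}\,\|p-zw_y\|\le\sqrt{\kappa_\varepsilon H_y[p]},$$

which proves the first assertion.

For the second assertion, the hypothesis on $G$ gives a decomposition

$$G[\xi,\zeta,0]=G_b[\xi_b,\zeta]+\sum_{k\in S\setminus\{b\}}G_k[\xi_k].$$

Put $\mu=\mathbb E\,G[y,y,0]>0$. Averaging over the sign of $y$ cancels the terms that couple $z$ to $(\xi,\zeta)$. Hence $\mathbb E\,G[w_y]\ge\mu$.

Now consider $p_y=((y_b,\dots,y_b),y,0)$. It has the same component in factor $b$ as $(y,y,0)$, and each $y_k$ is distributed as $y_b$. The decomposition thus gives $\mathbb E\,G[p_y]=\mu$.

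Fix a label $y'$ with $G[p_{y'}]\le\mu$. For every label $y$, the first term of (4.1) gives $H_y[p_{y'}]\ge t^2$. Consequently,

$$\kappa(H_y,G)\ge\frac{H_y[p_{y'}]}{G[p_{y'}]}\cdot\frac{G[w_y]}{H_y[w_y]}\ge\frac{t^2}{\mu}\cdot\frac{G[w_y]}{\varepsilon^3}.$$

Taking expectations completes the proof. ∎

### 4.2. A set of mutually unread factors

For the second type of obstruction, we use two summands that favor opposite scalings. Such a pair appears in the lower bound for Jacobi scaling in [8, Proposition 3]. Exchanging the summands at random makes the bound valid for every metric.

Let $|S|=t$, $\kappa\ge1$ and $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/t$. The $t\times t$ matrices

$$A_+=\frac{t\,(I+(\kappa-1)\Pi)}{\kappa+t-1},\qquad A_-=\frac{t\,(\kappa I-(\kappa-1)\Pi)}{(t-1)\kappa+1}$$

have unit diagonal and condition number $\kappa$. Put $H^0=A_+\oplus A_-$ and $H^1=A_-\oplus A_+$, with two coordinates in each factor of $S$. The superscript is the label. It affects only the off-diagonal blocks inside $S$.

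**Lemma 4.4.** Both matrices satisfy $\kappa_\star\le\kappa$. For every $G\succ0$,

$$\tfrac12\bigl(\kappa(H^0,G)+\kappa(H^1,G)\bigr)\ge\Phi_t(\kappa).$$

*Proof.* The first assertion follows from (F2). Let $p=(\mathbf 1,0)$, $p'=(0,\mathbf 1)$ and $\nu=G[p']/G[p]$. Since $A_+[\mathbf 1]/A_-[\mathbf 1]=\Phi_t(\kappa)$, these test vectors give $\kappa(H^0,G)\ge\nu\Phi_t(\kappa)$ and $\kappa(H^1,G)\ge\Phi_t(\kappa)/\nu$. Finally, $\nu+1/\nu\ge2$. ∎

### 4.3. Proof of Theorem 4.2

Fix $\varepsilon\in(0,1]$. Let $H$ be the factor-by-factor direct sum of the following matrices:

- one matrix (4.1) for every triple $(S,b,a)$ with $|S|=t$, $b\in S$ and $a\ne b$;
- one matrix from Lemma 4.4, with $\kappa=\kappa_\varepsilon$, for every $S$ with $|S|=t$.

Choose all labels independently and uniformly. The diagonal blocks of $H$ do not depend on the labels. By (F2), every outcome satisfies $\kappa_\star(H)\le\kappa_\varepsilon$.

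Fix the internal randomness of the rule. Condition on its transcript, that is, on the positions and values of the blocks that it reads. The transcript determines $U$, $G$ and $R$, and hence a choice of obstruction $S$.

If $S$ is of the first type, choose an unread pair $\{a,b\}$ with $b\in S$, and select the summand indexed by $(S,b,a)$. Otherwise, select the summand indexed by $S$.

In both cases, the label of the selected summand affects only unread blocks. Changing this label therefore leaves the whole transcript unchanged, so the label is still uniform after conditioning.

Restrict $H$ and $G$ to the selected summand. By (F1) and Lemmas 4.3 and 4.4, the conditional expectation of $\kappa(H,G)$ is at least $\min\{t^2/\varepsilon^3,\Phi_t(\kappa_\varepsilon)\}$.

We now average over transcripts and over the internal randomness, as in Yao's principle [16]. It follows that one of the finitely many inputs satisfies

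$$\frac{\mathbb E\,\kappa(H,G)}{\kappa_\star(H)}\ge\min\Bigl\{\frac{t^2}{\varepsilon^3\kappa_\varepsilon},\ \frac{\Phi_t(\kappa_\varepsilon)}{\kappa_\varepsilon}\Bigr\}.$$

As $\varepsilon\to0$, we have $\varepsilon^3\kappa_\varepsilon\to t^2/(t-1)$ and $\kappa_\varepsilon\to\infty$. Both terms on the right tend to $t-1$. ∎

**Remark 4.5.** The hard inputs have dimension polynomial in $K$ when $t=K$, which covers block diagonal metrics. For general $t$, their dimension can be exponential in $K$.

## 5. The trade-off between information and sparsity

It remains to decide when an obstruction must exist. We use the following rooted form of Turán's theorem [14]. Related questions about vertices that lie in triangles were studied in [5].

**Lemma 5.1.** Let $1\le r<K$ and $C\subseteq[K]$ with $|C|\ge c\ge1$. Every graph on $[K]$ with fewer than $e(r,c)$ edges has an independent set of size $r+1$ that meets $C$.

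*Proof.* See Appendix B. ∎

For $u\ge1$, let $c(u)$ be the least positive integer $c$ with $c(c-1)/2\ge u$. The edges of $U$ have at least $c(u)$ endpoints. Apply Lemma 5.1 to $R$ with this set of endpoints, or to the complement of $U$ with $C=[K]$. Theorem 4.2 then gives, for $1\le r<K$,

$$L_K(u,s)\ge r\qquad\text{if}\quad s<e(r,c(u))\quad\text{or}\quad P-u<T(r).\tag{5.1}$$

### 5.1. Exact optimality of merging

**Theorem 5.2.** Let $u\ge1$, and let $t$ be the least positive integer with $T(t)\le\min\{s,P-u\}$. Assume that

$$s\ge P-u\qquad\text{or}\qquad c(u)\ge\Bigl\lfloor\frac{K-1}{t-1}\Bigr\rfloor .$$

Then $L_K(u,s)=t-1$. This value is attained by exact block diagonal preconditioning on $t$ groups of nearly equal size.

*Proof.* Since $T(1)=P$ and $T(K)=0$, we have $2\le t\le K$. Lemma 3.1 gives the upper bound.

If $P-u<T(t-1)$, the lower bound follows from (5.1). Otherwise, the minimality of $t$ gives $s<T(t-1)\le P-u$, so the second hypothesis holds. It implies $e(t-1,c(u))=T(t-1)>s$, and (5.1) applies again. ∎

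For $s=0$ we have $t=K$, and the second hypothesis is automatic.

**Corollary 5.3.** We have $L_K(0,0)=1$, whereas $L_K(u,0)=K-1$ for every $1\le u\le P$.

### 5.2. The three regimes

**Theorem 5.4.** Let $K\to\infty$. Suppose that $u\to\infty$, $u=o(K^2)$ and $s/(K\sqrt{2u})\to\sigma\in(0,\infty)$.

1. If $\sigma\le1$, then
$$\frac{\sqrt{2u}}{K}\,L_K(u,s)\longrightarrow\varphi(\sigma):=\begin{cases}1/(2\sigma),&\sigma\le1/2,\\ 2(1-\sigma),&1/2\le\sigma\le1.\end{cases}$$
2. If $\sigma<1/2$, the merging rule of Theorem 5.2 is exactly optimal for all sufficiently large $K$.
3. If $\sigma>1$ and $1/(\sigma^2-1)$ is not an integer, then $L_K(u,s)=\lceil1/(\sigma^2-1)\rceil$ for all sufficiently large $K$.

*Proof.* Put $\gamma=\sqrt{2u}$. Then $\gamma\to\infty$, $K/\gamma\to\infty$ and $c(u)\sim\gamma$. Also, $s<P-u$ eventually.

For fixed $\rho>0$, let $r=\lceil\rho K/\gamma\rceil$. If $c\sim\gamma$, Riemann sums give

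$$\frac{e(r,c)}{K\gamma}\to\psi(\rho):=\int_0^1\min\{\theta/\rho,1\}\,d\theta,\qquad\frac{T(r)}{K\gamma}\to\frac1{2\rho}.\tag{5.2}$$

Here $\psi(\rho)=1-\rho/2$ for $\rho\le1$ and $\psi(\rho)=1/(2\rho)$ for $\rho\ge1$. Thus $\psi$ is strictly decreasing, and $\varphi$ is its inverse on $(0,1)$.

For $j\ge2$, put

$$c_j=j\,\bigl\lceil\gamma/\sqrt{j(j-1)}\bigr\rceil .$$

Splitting $c_j$ elements into $j$ equal parts leaves at least $u$ pairs between different parts.

*Assertion 1.* If $0<\rho<\varphi(\sigma)$, then eventually $s<e(r,c(u))$, so $L_K(u,s)\ge r$ by (5.1). This proves the lower bound.

For the upper bound with $\sigma\le1/2$, take $\rho>\varphi(\sigma)$. Eventually $T(r)\le s$, and Lemma 3.1 gives $L_K(u,s)\le r-1$.

For $1/2<\sigma\le1$, take $\varphi(\sigma)<\rho<1$. Let $j\to\infty$ so slowly that $j=o(\gamma)$ and $j=o(K/\gamma)$. Then $c_j\sim\gamma$, and eventually $rc_j\le K$ and $e(r,c_j)\le s$. Proposition 3.2 gives $L_K(u,s)\le(1+o(1))r$.

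In both cases, let $\rho$ decrease to $\varphi(\sigma)$.

*Assertion 2.* By (5.2) and the monotonicity of $T$, the integer $t$ of Theorem 5.2 satisfies $t\sim K/(2\sigma\gamma)$. Hence $(K-1)/(t-1)\sim2\sigma\gamma$, which is eventually smaller than $c(u)$. Theorem 5.2 applies.

*Assertion 3.* Let $j\ge2$ be the integer with $j-2<1/(\sigma^2-1)<j-1$. Then $\sigma>\sqrt{j/(j-1)}$. Since $c_j\sim\gamma\sqrt{j/(j-1)}$, eventually $c_j\le K$ and $e(1,c_j)\le Kc_j\le s$. Proposition 3.2 gives $L_K(u,s)\le j-1$.

This finishes the case $j=2$. For $j\ge3$, we show that every run has an obstruction of size $j$. This is clear if $U$ contains a clique of size $j$.

Otherwise, let $C$ be the set of endpoints of edges of $U$. Turán's theorem states that a graph on $n$ vertices without a clique of size $j$ has at most $\frac{j-2}{j-1}\cdot\frac{n^2}2$ edges. Hence

$$|C|\ge c':=\bigl\lceil\gamma\sqrt{(j-1)/(j-2)}\bigr\rceil .$$

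By (2.2), $e(j-1,c')\sim Kc'$. Since $\sigma<\sqrt{(j-1)/(j-2)}$, eventually $s<e(j-1,c')$. Lemma 5.1 supplies an obstruction of the first type, and Theorem 4.2 gives $L_K(u,s)\ge j-1$. ∎

## 6. Application to canonical correlation analysis

In this section, we show that the lower bounds occur in the $K$-view version of the canonical correlation analysis (CCA) problem of [7].

Let $\Sigma=(\Sigma_{jk})$ be a symmetric block matrix with positive-definite diagonal blocks of sizes $d_k$. Let $\mathbf N$ be a positive diagonal $m\times m$ matrix, where $m<\min_kd_k$. Consider

$$\min\ f(\mathbf U)=-\sum_{j<k}\operatorname{tr}(\mathbf U_j^{\mathsf T}\Sigma_{jk}\mathbf U_k\mathbf N),\qquad\text{s.t. }\ \mathbf U_k^{\mathsf T}\Sigma_{kk}\mathbf U_k=I_m,\quad k\in[K].\tag{6.1}$$

For $K=2$, this is the CCA problem of [7]. If also $\Sigma_{11}=I$ and $\Sigma_{22}=I$, it is the truncated singular value decomposition problem of [7].

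### 6.1. The left and right metric

Let $\Lambda_k$ be the symmetric part of $\sum_{j\ne k}\mathbf U_k^{\mathsf T}\Sigma_{kj}\mathbf U_j\mathbf N$. For $\delta>0$, the left and right construction of [7] gives the metric

$$G_\delta[\eta]=\sum_k\bigl\langle\eta_k,\ \Sigma_{kk}\eta_k(\Lambda_k^2+\delta I)^{1/2}\bigr\rangle .$$

**Proposition 6.1.** At a local minimizer of (6.1) with Hessian $H\succ0$, the number $\lambda=\min_k\lambda_{\min}(\Lambda_k)$ is positive, and

$$\kappa(H,G_\delta)\le\sqrt{1+\delta/\lambda^2}\,(K-1)\,\kappa_\star(H).$$

*Proof.* The matrices $\Lambda_k$ are the Lagrange multipliers. Restricting the Hessian of the Lagrangian to the tangent space gives

$$H[\eta]=\sum_k\langle\eta_k,\Sigma_{kk}\eta_k\Lambda_k\rangle-2\sum_{j<k}\langle\eta_j,\Sigma_{jk}\eta_k\mathbf N\rangle .$$

Since $m<d_k$, there is a vector $v\ne0$ with $\mathbf U_k^{\mathsf T}\Sigma_{kk}v=0$. Testing with $\eta_k=vq^{\mathsf T}$, $q\in\mathbb R^m$, and all other components zero shows that $\Lambda_k\succ0$.

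Let $H^\flat$ be the block diagonal part of $H$. Then $H^\flat\preceq G_\delta\preceq\sqrt{1+\delta/\lambda^2}\,H^\flat$, and Lemma 3.1 with $t=K$ completes the proof. ∎

For $K=2$, the two metrics of [7] are therefore optimal among all block diagonal metrics in the limit $\delta\to0$. Once the diagonal blocks are identified, this special case also follows from [4].

### 6.2. Realizing the hard instances

By (F3), we may normalize any input so that $H_{kk}=(K-1)I$. This change of basis uses only the diagonal blocks.

**Proposition 6.2.** Let $H\succ0$ satisfy $H_{kk}=(K-1)I$. Set $m=1$, $\mathbf N=1$ and

$$\Sigma_{kk}=I,\qquad\Sigma_{jk}=\frac1{K^2}\begin{pmatrix}1&0\\0&-H_{jk}\end{pmatrix}\quad(j\ne k).$$

Then $\Sigma\succ0$. The point $x^*=(\mathbf e_1,\dots,\mathbf e_1)$ is a global minimizer of (6.1), and its Hessian is $H/K^2$.

*Proof.* Since $\|H_{jk}\|\le K-1$, the off-diagonal part of $\Sigma$ has norm at most $(K-1)^2/K^2<1$. Hence $\Sigma\succ0$.

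Write $\mathbf U_k=(a_k,\xi_k)$ with $a_k^2+\|\xi_k\|^2=1$. Expanding the squares gives

$$K^2f(\mathbf U)+P=\frac12\sum_{j<k}(a_j-a_k)^2+\frac12H[\xi].$$

The right-hand side is nonnegative and vanishes at $x^*$. Near $x^*$, we have $a_k=\sqrt{1-\|\xi_k\|^2}$, so the first sum is $O(\|\xi\|^4)$. This identifies the Hessian. ∎

In these instances, reading the cross-covariance $\Sigma_{jk}$ is equivalent to reading $H_{jk}$. The minimizer and the Euclidean gradient at it reveal nothing about the off-diagonal blocks. Thus all our lower bounds hold for CCA, even when the rule is given both.

In particular, consider block diagonal constructions that leave at least one cross-covariance unread. None of them has a better worst-case guarantee than the factor $K-1$, which the left and right metric attains as $\delta\to0$.

## 7. Conclusions and future works

We have quantified the trade-off raised in [7] for positive-definite Hessians. Among block diagonal constructions that skip any block, exact block diagonal preconditioning has the best possible worst-case loss. For $1\ll u\ll K^2$, its version on merged factors remains optimal up to about $K\sqrt{u/2}$ nonzero off-diagonal blocks. The least loss becomes bounded once the number of nonzero blocks exceeds $K\sqrt{2u}$ by a fixed factor.

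Three questions remain open. In the middle regime, we have determined only the leading term of the loss. For coupled metrics, we do not know whether factors of polynomial dimension suffice for the lower bound. Finally, the Hessians in tensor completion are singular because the factorization is not unique, and our theorems do not cover that case.

## Appendix A. Computations for Example 1.1

Here $K=1000$, $u=100$ and $c(u)=15$. The case $s=0$ is Corollary 5.3.

For $s=4500$, we have $T(100)=4500<T(99)$ and $\lfloor999/99\rfloor=10\le15$. Theorem 5.2 gives the value $99$.

For $s=19790$, apply Proposition 3.2 with $r=1$, $j=2$ and two parts of size ten. There are $100$ pairs between the parts, and $e(1,20)=19790$. Hence the least loss is $1$.

For comparison, $T(25)=19500\le19790<20336=T(24)$, so merging needs $25$ groups. Its loss is $24$ by Lemma 3.1 and Theorem 4.2.

## Appendix B. Proof of Lemma 5.1

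Suppose that every independent set meeting $C$ has at most $r$ vertices. We show that the graph has at least $e(r,c)$ edges.

Let $J_1$ be a maximum independent set, let $J_2$ be a maximum independent set of the remaining graph, and so on. These sets partition $[K]$, and their sizes are nonincreasing. Every vertex of $J_i$ has a neighbor in each earlier set. This accounts for $\sum_i(i-1)|J_i|$ edges.

A set $J_i$ with $|J_i|>r$ does not meet $C$, and neither does any earlier set. Hence all vertices of $C$ belong to later sets. Each of them has at most $r-1$ non-neighbors in $J_i$, and thus at least $|J_i|-r+1$ neighbors there. Only one of these edges has been counted so far. The number of edges is therefore at least

$$\sum_i\Bigl((i-1)|J_i|+c\max\{|J_i|-r,0\}\Bigr).\tag{B.1}$$

Give the cost $i-1$ to $\min\{r,|J_i|\}$ vertices of $J_i$, and the cost $i-1+c$ to its other vertices. The total cost equals (B.1).

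For each integer $\ell<c$, at most $r$ vertices have cost $\ell$. List the costs in nondecreasing order, at positions $0,\dots,K-1$. The cost at position $n$ is then at least $\min\{\lfloor n/r\rfloor,c\}$. Summing over $n$ gives $e(r,c)$. ∎

## References

[1] N. Boumal, *An Introduction to Optimization on Smooth Manifolds*, Cambridge University Press, 2023.

[2] J. Demmel, Nearly optimal block-Jacobi preconditioning, *SIAM J. Matrix Anal. Appl.*, 44 (2023).

[3] M. L. Doğan, A. Ergür, and E. Tsigaridas, Optimal preconditioning is a geodesically convex optimization problem, arXiv:2512.06618.

[4] S. C. Eisenstat, J. W. Lewis, and M. H. Schultz, Optimal block diagonal scaling of block 2-cyclic matrices, *Linear Algebra Appl.*, 44 (1982).

[5] P. Erdős, R. J. Faudree, and C. C. Rousseau, Extremal problems involving vertices and edges on odd cycles, *Discrete Math.*, 101 (1992).

[6] G. E. Forsythe and E. G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.*, 6 (1955).

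[7] B. Gao, R. Peng, and Y.-x. Yuan, Optimization on product manifolds under a preconditioned metric, *SIAM J. Matrix Anal. Appl.*, 46 (2025); arXiv:2306.08873.

[8] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, Fast and near-optimal diagonal preconditioning, arXiv:2008.01722.

[9] Z. Li, Structured preconditioning in affine-invariant geometry: projection, certificates, and Kronecker separation, arXiv:2607.12286.

[10] B. Mishra and R. Sepulchre, Riemannian preconditioning, *SIAM J. Optim.*, 26 (2016).

[11] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou, Optimal diagonal preconditioning, arXiv:2209.00809.

[12] B. Shustin and H. Avron, Riemannian optimization with a preconditioning scheme on the generalized Stiefel manifold, *J. Comput. Appl. Math.*, 423 (2023).

[13] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[14] P. Turán, On an extremal problem in graph theory (in Hungarian), *Mat. Fiz. Lapok*, 48 (1941).

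[15] A. van der Sluis, Condition numbers and equilibration of matrices, *Numer. Math.*, 14 (1969).

[16] A. C. Yao, Probabilistic computations: toward a unified measure of complexity, in *Proc. 18th IEEE Symposium on Foundations of Computer Science*, 1977.
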